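\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}\newcommand{\cC}{\mathcal C}\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}\newcommand{\cF}{\mathcal F}\newcommand{\cE}{\mathcal E}
\newcommand{\kR}{\mathfrak R}\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\spn}{\mathrm{sp}}\newcommand{\supp}{\mathrm{supp}}
\newcommand{\hP}{\widehat P}\newcommand{\Alg}{\texttt{FH-UCRL}}

\title{The Optimal Dependence of Regret on the Factored Diameter\\ in Average-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
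\maketitle

\begin{abstract}
We study regret minimization in a communicating average-reward Factored Markov Decision Process (FMDP) whose structure is known. Suppose that there are $m$ state factors, that the probability tables have $X$ rows in total, each with support of size at most $K$, and that the diameter is $D$. Talebi, Jonsson and Maillard (2021) proved a regret bound with leading term $\Delta\sqrt{mKXT}+D\sqrt T$, where $\Delta\le D$ bounds their factored diameter. We give an algorithm whose leading term is $\min\{\Delta,\sqrt H\}\sqrt{\min\{K,m\}XT}$, up to logarithms, where $H\le D$ is the span of the optimal bias. The algorithm knows none of $\Delta,H,D,K,T$. The bound adapts to the support and the factored diameter of each row, and its second-order term is also smaller. We prove a lower bound that matches the rate $\min\{\Delta,\sqrt D\}\sqrt{\min\{K,m\}XT}$ up to logarithms when $X$ and $T$ are large. The minimax regret is therefore linear in the factored diameter up to $\Delta=\sqrt D$, and does not grow beyond that point.
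\end{abstract}

\section{INTRODUCTION}

In a Factored Markov Decision Process (FMDP), the state is a vector of $m$ components, and the next value of each component is drawn from a table indexed by a few coordinates of the current state and action. The tables can be exponentially smaller than the state-space. A learner who knows which coordinates index which table can hope for a regret governed by the size of the tables.

Under the average-reward criterion, the regret also depends on how long it takes to undo a mistake. The usual measure of this is the diameter $D$, which can be very large in an FMDP. \citet{tjm} introduced the \emph{factored diameter}, which counts only travel times between possible successors of one state. Their algorithm DBN-UCRL has, by their Theorem~1, a regret whose leading term is $c(M)\sqrt{T\log(\log(T)/\delta)}$, with
\begin{equation}\label{eq:old}
c(M)=\sum_{i=1}^m\sqrt{\sum_{j\in\cJ_i}(K_j-1)D_j^2}\;+\;\sum_{i=1}^\ell\sqrt{|\cJ_i^r|}\;+\;D .
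\end{equation}
Here $\cJ_i$ is the set of rows of the $i$-th transition table, $K_j$ and $D_j$ are the support size and the factored diameter of row $j$, and $\cJ^r_i$ is the set of rows of the $i$-th reward table. This bound leaves several questions. It still contains $D\sqrt T$. It charges for the whole support of each row, and adds up the factors outside the square root. Finally, it is linear in $D_j$, although the optimal dependence on the global diameter is $\sqrt D$. We determine which of these features are necessary.

\paragraph{Related Work.}
Regret bounds for FMDPs begin with \citet{osband}. For the average-reward criterion, \citet{xu} give an oracle-efficient algorithm, DORL, whose regret is linear in $D$. They also give an algorithm, FSRL, whose regret is linear in a known bound on the \emph{factored span}, and a lower bound that scales with the square root of the bias span. They leave the gaps in the span and in the factor sizes as an open problem. \citet{rosenberg} treat unknown structure. We know of no later improvement of (\ref{eq:old}).

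For episodic FMDPs, \citet{tian} and \citet{chen} obtain sharper rates from bonuses built on factor-wise variances, and we borrow the idea of splitting the variance among the factors. In their setting, the episode length is a known bound on all value functions. No such bound is available here.

For tabular average-reward MDPs, the analysis of UCRL2 \citep{jaksch} was refined in terms of the variance of the bias by \citet{talebi18}, who study KL-UCRL \citep{filippi}, and in terms of the local diameter by \citet{bourel}. Minimax rates in the bias span are due to \citet{zhangji} and \citet{boone}. The closest analysis to ours is that of \citet{zamir}, who prove variance-dependent tabular bounds given an upper bound on the span. Like them, we solve a discounted problem with discount factor close to one, and we bound the variance of the value error by the sum of the bonuses. That argument builds on the monotone operators of \citet{mvp}, and on the observation of \citet{azar} that optimism is needed only along the optimal value function. None of these works gives a lower bound in terms of a local or factored diameter.

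\paragraph{Outline and Contributions.}
Section~\ref{sec:algo} introduces \Alg\ (Factored Hellinger UCRL). Section~\ref{sec:results} states three results.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the first and last terms of (\ref{eq:old}), up to a logarithm that does not involve $T$, by
\[
\sqrt{\sum\nolimits_{j}\min\{K_j-1,\,m\}\cdot\min\{D_j^2,\,H\}},
\]
where the sum is over all transition rows and $H\le D$ is the span of the optimal bias. Up to an absolute constant, the full bound of the theorem is never larger than that of \citet{tjm}.
\item Theorem~\ref{thm:var}, from which Theorem~\ref{thm:main} follows, charges each factor only for its own share of the variance of the optimal bias along the trajectory.
\item Theorem~\ref{thm:lower} is a matching lower bound. In particular, $D_j$ cannot be replaced by $\sqrt{D_j}$.
\end{itemize}
Table~\ref{tab} compares the rates. The upper bound has three main ingredients. The first is an expansion of product measures with constants that do not depend on $m$ (Lemma~\ref{lem:fact}). The second is a family of sets that may be too small to contain the true transition law, but are optimistic along functions fixed in advance (Lemma~\ref{lem:good}). The third is to include the minimal hitting times among these functions, which bounds the span of the optimistic value function without prior knowledge (Lemma~\ref{lem:opt}).

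\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
DORL \citep{xu} & $D\sqrt{m\,(\max_iS_i)\,XT}$\\
DBN-UCRL \citep{tjm} & $\Delta\sqrt{mKXT}+D\sqrt T$\\
\Alg\ (Theorem~\ref{thm:main}) & $\min\{\Delta,\sqrt H\}\sqrt{\min\{K,m\}XT}$\\
Lower bound (Theorem~\ref{thm:lower}) & $\min\{\Delta,\sqrt D\}\sqrt{\min\{K,m\}XT}$\\
\bottomrule
\end{tabular}
\caption{Leading transition terms, without logarithms, for $X$ rows in total, $K_j\le K$ and $D_j\le\Delta$. The $i$-th factor takes $S_i$ values.}
\label{tab}
\end{table}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. For a signed measure $Q$ and a function $f$ on a finite set, $Qf=\sum_yQ(y)f(y)$ and $\spn(f)=\max f-\min f$. If $Q$ has total mass zero, then $|Qf|\le\frac12\|Q\|_1\spn(f)$. The measure with density $\varphi$ with respect to $Q$ is $\varphi\cdot Q$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\section{PROBLEM FORMULATION}

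\paragraph{Factored Representations.}
The model is that of \citet{tjm}. The state-space is $\cS=\otimes_{i=1}^m\cS_i$, with $S_i=|\cS_i|$ and $|\cS|\ge2$. The state-action space $\cX=\cS\times\cA$ is a finite product of coordinates. For a set $Z$ of coordinates, $x[Z]\in\cX[Z]$ is the restriction of $x$ to $Z$. The structure consists of transition scopes $Z^p_1,\dots,Z^p_m$ and reward scopes $Z^r_1,\dots,Z^r_\ell$.

\begin{definition}[Rows]
The transition rows of factor $i$ form the set $\cJ_i=\{i\}\times\cX[Z_i^p]$, and $\cJ=\bigcup_i\cJ_i$. Each $j\in\cJ_i$ carries a distribution $P_j$ on $\cS_i$, with support size $K_j$. The rows $j_i(x)=(i,x[Z^p_i])$, $i\in[m]$, are \emph{active} at $x$. The reward rows $\cJ_i^r$ and $\cJ^r$, and the active reward rows $j^r_i(x)$, are defined likewise from the scopes $Z^r_i$. Each reward row $j$ carries a distribution on $[0,1]$ with mean $\mu_j$.
\end{definition}

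When $x_t=(s_t,a_t)$ is played, one independent sample is drawn from each active row, and all samples are observed. The transition samples form $s_{t+1}$, which has law $P_{x_t}$, where $P_x=\otimes_iP_{j_i(x)}$. The collected reward $r_t$ is the average of the $\ell$ reward samples. Its mean is $\mu(x_t)$, where $\mu(x)=\frac1\ell\sum_i\mu_{j^r_i(x)}$.

\paragraph{Regret Minimization in FMDPs.}
Let $\tau_y(s)$ be the least expected time needed to reach $y$ from $s$. We assume that the FMDP is communicating, so that $D=\max_{s,y}\tau_y(s)\in[1,\infty)$. The learner knows only the structure. Its regret is $\kR(T)=Tg^\star-\sum_{t\le T}r_t$, where $g^\star$ is the optimal gain.

We use two standard facts \citep{puterman}. There is a function $h:\cS\to\RR$ with
\begin{equation}\label{eq:bell}
g^\star+h(s)=\max_a\{\mu(s,a)+P_{s,a}h\}\quad\text{for all }s,
\end{equation}
and $\tau_y(s)=1+\min_aP_{s,a}\tau_y$ for all $s\ne y$. We fix any such $h$ and put $H=\spn(h)$. By (\ref{eq:bell}), $P_{s,a}h-h(s)\le1$ for all $(s,a)$. Optional stopping along a fastest route to $y$ then gives, as in \citet{regal},
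\begin{equation}\label{eq:htau}
h(y)-h(s)\le\tau_y(s),\qquad\text{and so}\quad H\le D .
\end{equation}

\section{THE \Alg\ ALGORITHM}\label{sec:algo}

\subsection{Plausible Sets for Factored MDPs}

\paragraph{Empirical Estimates.}
Let $N_{j,t}$ be the number of steps $t'\le t$ at which row $j$ is active. Let $n_{j,t}$ be the largest power of two not exceeding $N_{j,t-1}$, or $0$ if $N_{j,t-1}=0$. Put $\bar n_{j,t}=\max\{n_{j,t},1\}$, and note that $\bar n_{j,t}\ge N_{j,t}/2$.

We denote by $\hP_{j,t}$ and $\widehat\mu_{j,t}$ the empirical distribution and the empirical mean of the first $n_{j,t}$ samples of row $j$. If $n_{j,t}=0$, they are a fixed point mass and $0$. Let $\widehat K_{j,t}\le K_j$ be the support size of $\hP_{j,t}$, and let $\hP_{x,t}=\otimes_i\hP_{j_i(x),t}$. For a confidence level $\delta\in(0,1)$, set
\[
\iota_t=\log\frac{32\,\Sigma\,(2+\lfloor\log_2t\rfloor)^3}{\delta},\qquad \Sigma=\sum_{i=1}^mS_i|\cJ_i|+|\cJ^r| .
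\]

\paragraph{Plausible Sets.}
We compare distributions by the Hellinger-type divergence
\[
d(P,Q)=1-\Big(\sum\nolimits_y\sqrt{P(y)Q(y)}\Big)^2\in[0,1].
\]
It is the squared Euclidean distance from $\sqrt P$ to the line spanned by $\sqrt Q$. Hence
\begin{equation}\label{eq:line}
d(P,Q)\le\|\sqrt P-\sqrt{Q'}\|_2^2\quad\text{for every positive multiple $Q'$ of $Q$.}
\end{equation}

\begin{definition}[Linearized Neighborhood]
Let $P=\otimes_iP_i$ be a product distribution on $\cS$, and let $\rho\in\RR_+^m$. The set $\cC(P,\rho)$ consists of the distributions $Q$ on $\cS$, not necessarily products, for which there are functions $\varphi_i:\cS_i\to\RR$ with
\[
P_i\varphi_i=0,\qquad P_i\varphi_i^2\le4\rho_i,\qquad \Big\|Q-\big(1+\textstyle\sum_i\varphi_i\big)\cdot P\Big\|_1\le4\sum_i\rho_i .
\]
\end{definition}

This set is convex and compact, and it contains $P$. At time $t$ the algorithm uses
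\[
\rho_{j,t}=\frac{80\min\{\widehat K_{j,t},m\}\,\iota_t}{\bar n_{j,t}},\qquad
\cC_t(x)=\cC\big(\hP_{x,t},(\rho_{j_i(x),t})_{i\in[m]}\big),\qquad
U_t(x;f)=\max_{Q\in\cC_t(x)}Qf,
\]
together with the optimistic reward
\[
\widetilde\mu_t(x)=\frac1\ell\sum_{i=1}^\ell\min\Big\{1,\ \widehat\mu_{j^r_i(x),t}+\sqrt{\iota_t/\bar n_{j^r_i(x),t}}\Big\}.
\]
Because of the cap at $m$ in $\rho_{j,t}$, the set $\cC_t(x)$ need not contain $P_x$.

\subsection{\Alg: Pseudo-code}

An episode starts at $t=1$ and whenever $\iota_t$ or some $n_{j,t}$ changes. Thus $\widetilde\mu_t$ and $\cC_t$ are constant within an episode. For episode $k$, which starts at time $t_k$, let $\gamma_k=1-1/t_k$ and
\[
(\cT_ku)(s)=\max_a\big\{\widetilde\mu_{t_k}(s,a)+\gamma_kU_{t_k}(s,a;u)\big\}.
\]
This operator is monotone and is a $\gamma_k$-contraction in the supremum norm. Its fixed point $u_k$ takes values in $[0,t_k]$.

\begin{algorithm}[h]
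\caption{\Alg}
\begin{algorithmic}
\STATE \textbf{Input:} the structure and $\delta$
\FOR{episodes $k=1,2,\dots$}
\STATE Apply $\cT_k$ to the zero function $\lceil2t_k\log t_k\rceil$ times, and call the result $u$
\STATE For each $s$, let $\pi_k(s)$ attain the maximum in $(\cT_ku)(s)$
\STATE Play $a_t=\pi_k(s_t)$ until the next episode starts
\ENDFOR
\end{algorithmic}
\end{algorithm}

The computed function satisfies $\|u-u_k\|_\infty\le1/t_k$. Therefore, at every step $t$ of episode $k$,
\begin{equation}\label{eq:greedy}
(\cT_ku_k)(s_t)\le\widetilde\mu_t(x_t)+\gamma_kU_t(x_t;u_k)+2/t_k .
\end{equation}
Each evaluation of $U_t$ is a second-order cone program. As in DBN-UCRL, planning enumerates the joint state-space.

\section{\Alg: REGRET ANALYSIS}\label{sec:results}

\paragraph{Factored Diameter and Factor-wise Variances.}
We first restate the connectivity measure of \citet{tjm} in terms of rows.

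\begin{definition}[Factored Diameter]
For $s\in\cS$, let $\cL_s=\otimes_{i=1}^m\bigcup_a\supp(P_{j_i(s,a)})$. For $j\in\cJ$, let $D_j$ be the maximum of $\tau_y(y')$ over all $y,y'\in\cL_s$ and all $s$ such that $j$ is active at $(s,a)$ for some $a$.
\end{definition}

Let $P$ be a product distribution on $\cS$ and $Y\sim P$. We write $\sigma(P,f)$ for the standard deviation of $f(Y)$, and $\sigma_i(P,f)$ for that of $\EE[f(Y)\mid Y_i]$. Both are seminorms in $f$. The variables $\EE[f(Y)\mid Y_i]-Pf$ are projections of $f(Y)-Pf$ onto mutually orthogonal subspaces \citep{hoeffding}, so
\begin{equation}\label{eq:anova}
\sum\nolimits_i\sigma_i(P,f)^2\le\sigma(P,f)^2 .
\end{equation}
We abbreviate $\sigma(x)=\sigma(P_x,h)$ and $\sigma_i(x)=\sigma_i(P_x,h)$. Since $\supp(P_{s,a})\subseteq\cL_s$, inequality (\ref{eq:htau}) gives
\begin{equation}\label{eq:sigD}
\sigma_i(x)\le\sigma(x)\le\tfrac12\min\{D_j,H\}\quad\text{for every $j\in\cJ$ active at $x$.}
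\end{equation}

The following lemma takes the place of the deviation lemmas of \citet{osband} and \citet{tjm}. It is proved in Appendix~\ref{app:fact}.

\begin{lemma}[Factorization]\label{lem:fact}
Let $P=\otimes_iP_i$ and $P'=\otimes_iP'_i$ be distributions on $\cS$, let $f:\cS\to\RR$, and let $\rho,b\in\RR^m_+$.
\begin{enumerate}
\item[(i)] If $d(P_i,P_i')\le\rho_i$ for all $i$, then $P'\in\cC(P,\rho)$.
\item[(ii)] Every $Q\in\cC(P,\rho)$ satisfies $|Qf-Pf|\le2\sum_i\sqrt{\rho_i}\,\sigma_i(P,f)+2\,\spn(f)\sum_i\rho_i$.
\item[(iii)] $\sum_ib_i\sigma_i(P',f)\le\sum_ib_i\sigma_i(P,f)+2\,\spn(f)\,\|b\|_2\sqrt{\sum_id(P_i,P_i')}$.
\end{enumerate}
\end{lemma}

\paragraph{Regret Bound for Generic Structure.}
Define
\[
\kappa_j=\min\{K_j-1,m\},\qquad
c_r=\frac1\ell\sum_{i=1}^\ell\sqrt{|\cJ^r_i|},\qquad
\Gamma_T=\Big(\sum_{j\in\cJ}K_j+|\cJ^r|\Big)\,\iota_T\log(2T).
\]
Let $\bar\sigma=\max_x\sigma(x)$. For $j\in\cJ_i$, let $\bar\sigma_j=\max\{\sigma_i(x):j_i(x)=j\}$.

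\begin{theorem}[Regret of \Alg]\label{thm:main}
In every communicating FMDP, with probability at least $1-\delta$, for all $T\ge1$,
\[
\kR(T)\lesssim\big(\min\{c_1,c_2\}+c_r\big)\sqrt{T\iota_T}+D\,\Gamma_T,
\]
where
\[
c_1=\sqrt{\log\big(em(1+H)\big)\sum_{j\in\cJ}\kappa_j\min\{D_j^2,H\}},\qquad
c_2=\sum_{i=1}^m\sqrt{\sum_{j\in\cJ_i}\kappa_j\bar\sigma_j^2}\;+\;\bar\sigma .
\]
\end{theorem}

By (\ref{eq:sigD}), $c_2+c_r\le c(M)$ term by term. The factor $\iota_T$ is the $\log(\log(T)/\delta)$ of \citet{tjm}, whose statement omits the table sizes inside the logarithm. Their second-order term has $\sum_iS_i|\cJ_i|$ where ours has $\sum_jK_j\le\sum_iS_i|\cJ_i|$. So the bound of Theorem~\ref{thm:main} implies theirs on every instance. The constant $c_1$ shows four further gains:
\begin{itemize}
\item the term $D\sqrt T$ is absent;
\item the sum over factors is inside the square root;
\item each support size is capped at $m$;
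\item each factored diameter is capped at $\sqrt H$.
\end{itemize}

Theorem~\ref{thm:main} is a consequence of the following bound. Both are proved in Appendix~\ref{app:regret}.

\begin{theorem}[Factor-wise Variance Bound]\label{thm:var}
In every communicating FMDP, with probability at least $1-\delta$, for all $T\ge1$,
\[
\kR(T)\lesssim\sqrt{\iota_T}\Bigg(\sum_{t=1}^T\sum_{i=1}^m\sigma_i(x_t)\sqrt{\frac{\kappa_{j_i(x_t)}}{N_{j_i(x_t),t}}}+\sqrt{\sum_{t=1}^T\sigma(x_t)^2}+c_r\sqrt T\Bigg)+D\,\Gamma_T .
\]
\end{theorem}

\paragraph{Factored Span and Cartesian Products.}
Let $\spn_i(h)$ be the largest change in $h$ caused by changing the $i$-th coordinate alone. The factored span of \citet{xu} is $\sum_i\spn_i(h)$, and \citet{tjm} note that it is not comparable with the factored diameter. Theorem~\ref{thm:main} covers both measures. Indeed, $\bar\sigma_j\le\spn_i(h)$ for $j\in\cJ_i$, and $\bar\sigma\le H\le\sum_i\spn_i(h)$. Hence
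\[
c_2\le2\sum\nolimits_i\spn_i(h)\sqrt{\min\{S_i,m\}\,|\cJ_i|}.
\]
The corresponding constant for FSRL is $\sum_i\spn_i(h)\cdot\sqrt{\max_iS_i\cdot\max_i|\cJ_i|}$, and FSRL must be given the factored span.

If the FMDP is a Cartesian product of $m$ base MDPs with biases $h_i$, we may take $h(s)=\frac1m\sum_ih_i(s[i])$. Then $m\bar\sigma_j$ is at most the local diameter of row $j$ \emph{in its own base MDP}, and $\sigma(x)\le\sum_i\sigma_i(x)$. This gives the leading term of Theorem~2 of \citet{tjm} without a separate argument. Our second-order term, unlike theirs in that special case, involves the diameter of the product.

\begin{remark}\label{rem}
If a bound $\bar H\ge\max\{H,1\}$ is known, $D$ can be removed from the second-order term as well. It suffices to follow each application of $\cT_k$ by the truncation $u\mapsto\min\{u,\min u+\bar H\}$ of \citet{scal}. Theorems~\ref{thm:main} and~\ref{thm:var} then hold for all weakly communicating FMDPs, with $\bar H\,\Gamma_T$ in place of $D\,\Gamma_T$. See Appendix~\ref{app:rem}.
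\end{remark}

\paragraph{Lower Bound.}
Let $\mathbb M(m,X,K,\Delta,\bar D)$ be the class of FMDPs with at most $m$ state factors, with $|\cJ|+|\cJ^r|\le X$, with $D\le\bar D$, and with $K_j\le K$ and $D_j\le\Delta$ for all $j\in\cJ$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
There are absolute constants $c,c_0>0$ with the following property. Let $m\ge7$, $K\ge3$ and $\kappa=\min\{K-1,m\}$. Suppose that
\[
\bar D\ge\Delta\ge c_0\log\kappa\qquad\text{and}\qquad X\ge c_0\,\kappa^4\min\{\Delta,\bar D/\Delta\}.
\]
Then for every $T$ larger than a fixed polynomial in $X$ and $\bar D$, and every algorithm that is given the structure, there is an FMDP in $\mathbb M(m,X,K,\Delta,\bar D)$ on which
\[
\EE[\kR(T)]\ge\frac{c}{\log\kappa}\,\min\{\Delta,\sqrt{\bar D}\}\sqrt{\kappa XT}.
\]
\end{theorem}

In this class every value of a factor lies in the support of some row, so $\Sigma\le KX^2+X$. Apply Theorem~\ref{thm:main} with $\delta=1/T$. For parameters as in Theorem~\ref{thm:lower}, and for $T$ larger than a polynomial in $X,K,\bar D$, the minimax expected regret over the class is then
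\[
\widetilde\Theta\Big(\min\{\Delta,\sqrt{\bar D}\}\sqrt{\min\{K,m\}\,XT}\Big).
\]

The proof is in Appendix~\ref{app:lower}. The usual hard instances \citep{jaksch} have two levels of bias with rare moves between them, and so their local and global diameters have the same order. We use instead a random walk on many levels, in which neighboring levels are about $\Delta$ apart in value. The walk moves up when the learner guesses a random sign correctly.

\section{CONCLUSIONS}

We determined, up to logarithms and for large tables and horizons, how the minimax regret in average-reward FMDPs depends on the factored diameter, the diameter, the support size, the number of factors and the total size of the tables. One algorithm attains this rate knowing only the structure, and it also adapts to the factor-wise variances of the optimal bias. Our lower bound is over a class of structures, and we do not claim that Theorem~\ref{thm:main} is tight for each structure. We also leave open the optimal second-order term, and whether the same rate can be reached with a factored planning oracle. The constants in the algorithm were chosen for the proofs, and we have not evaluated it numerically.

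\appendix

\section{PROOF OF THE FACTORIZATION LEMMA (LEMMA~\ref{lem:fact})}\label{app:fact}

Unmarked norms are Euclidean, and products of vectors are pointwise, so that $\|vw\|_1\le\|v\|\|w\|$. Put
\[
p_i=\sqrt{P_i},\quad q_i=\sqrt{P_i'},\quad a_i=\langle p_i,q_i\rangle,\quad e_i=1-a_i^2=d(P_i,P_i'),\quad \bar e=\sum\nolimits_ie_i .
\]
Let $p=\otimes_ip_i$, $q=\otimes_iq_i$ and $a=\prod_ia_i$. The subscript $-i$ means that factor $i$ is left out. We have $1\ge a_{-i}\ge a\ge a^2\ge1-\bar e$.

\emph{(i)} Write $q_i=a_ip_i+v_i$, where $v_i\perp p_i$ and $\|v_i\|^2=e_i$. Expanding the tensor product into its $2^m$ orthogonal terms gives $q=ap+v'+v''$. Here $v'=\sum_ia_{-i}\,v_i\otimes p_{-i}$, and $v''$ collects the terms that contain at least two of the $v_i$. Then $\|v'+v''\|^2=1-a^2\le\bar e$. Also, $\|v''\|^2$ is the probability of at least two successes in independent trials with success probabilities $e_i$, so $\|v''\|^2\le\bar e^2/2$. Squaring $q$ pointwise gives
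\[
P'-P-2a\,pv'=-(1-a^2)P+(v'+v'')^2+2a\,pv'' .
\]
The right side has $\ell_1$ norm at most $(2+\sqrt2)\bar e\le4\sum_i\rho_i$. Finally, $2a\,pv'=(\sum_i\varphi_i)\cdot P$, where $\varphi_i=2aa_{-i}v_i/p_i$ on $\supp(P_i)$ and $\varphi_i=0$ elsewhere. These functions satisfy $P_i\varphi_i=0$ and $P_i\varphi_i^2\le4e_i\le4\rho_i$.

\emph{(ii)} If $P_i\varphi_i=0$, then conditioning on the $i$-th coordinate and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|P(\varphi_if)|\le\sqrt{P_i\varphi_i^2}\;\sigma_i(P,f).
\end{equation}
This yields the first term. The measure $Q-(1+\sum_i\varphi_i)\cdot P$ has mass zero and $\ell_1$ norm at most $4\sum_i\rho_i$, which yields the second.

\emph{(iii)} By the equality case of (\ref{eq:cs}) for $P'$, there are $\varphi_i$ with $P'_i\varphi_i=0$, $P'_i\varphi_i^2\le b_i^2$ and $P'(\varphi_if)=b_i\sigma_i(P',f)$. Put
\[
w_i=q_i\varphi_i,\qquad w_i'=w_i-\langle w_i,p_i\rangle p_i,\qquad F=\sum\nolimits_iw_i\otimes q_{-i},\qquad F'=\sum\nolimits_iw'_i\otimes p_{-i}.
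\]
Then $w_i\perp q_i$, $w_i'\perp p_i$ and $\|w_i'\|\le\|w_i\|\le b_i$. The summands of $F$ are orthogonal, and so are those of $F'$. Hence $\|F'\|\le\|F\|\le\|b\|$. Since $\|p_i-a_iq_i\|=\|q_i-a_ip_i\|=\sqrt{e_i}$, both $|\langle w_i,p_i\rangle|$ and $|\langle w_i',q_i\rangle|$ are at most $b_i\sqrt{e_i}$. It follows that $\|F\|^2-\|F'\|^2\le\bar e\|b\|^2$, and that
\[
\langle F,F'\rangle=\sum_ia_{-i}\|w_i'\|^2+\sum_{i\ne l}\langle w_i,p_i\rangle\langle q_l,w_l'\rangle\prod_{i'\ne i,l}a_{i'}
\ge(1-\bar e)\|F'\|^2-\Big(\sum_ib_i\sqrt{e_i}\Big)^2\ge\|F'\|^2-2\bar e\|b\|^2 .
\]
Thus $\|F-F'\|^2\le5\bar e\|b\|^2$. As $\|q-p\|^2=2(1-a)\le2\bar e$, we obtain
\[
\|qF-pF'\|_1\le\|q-p\|\,\|F\|+\|F-F'\|\le4\|b\|\sqrt{\bar e}.
\]
The signed measures $qF$ and $pF'$ have mass zero, so their integrals of $f$ differ by at most $2\,\spn(f)\|b\|\sqrt{\bar e}$. The integral under $qF$ equals $\sum_ib_i\sigma_i(P',f)$. The integral under $pF'$ is at most $\sum_ib_i\sigma_i(P,f)$, by (\ref{eq:cs}) applied to the functions $w_i'/p_i$ on $\supp(P_i)$. \qed

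\section{CONCENTRATION INEQUALITIES}

The first lemma says that a ball whose radius does not depend on the support size is optimistic along one fixed function. This is the principle behind empirical likelihood \citep{owen}; \citet{cappe} give a finite-sample version for the Kullback--Leibler divergence.

\begin{lemma}\label{lem:cover}
Let $\hP$ be the empirical distribution of $n$ independent samples from a distribution $P$ on a finite set. Fix a function $f$ and $\rho>0$. With probability at least $1-2e^{-n\rho/40}$, there is a distribution $Q$ with $d(\hP,Q)\le\rho$ and $Qf\ge Pf$.
\end{lemma}

\begin{proof}
If $\rho\ge1$, take $Q=P$. Otherwise put $\eta=\rho/4$ and $g=Pf-f$, so that $Pg=0$. It suffices to find a nonnegative measure $Q'$ with $Q'g\le0$ and $\|\sqrt{Q'}-\sqrt{\hP}\|^2\le4\eta$. Such a measure is nonzero because $4\eta<1$, and by (\ref{eq:line}) we may take its normalization for $Q$.

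Suppose first that the set $B=\{g\ne0\}$ has $P(B)\le\eta$. Take $Q'=1_{B^c}\cdot\hP+1_B\cdot P$. Then $Q'g=0$, and the squared distance is at most $\hP(B)+\eta$. By the Chernoff bound, $\hP(B)\le2\eta$ except with probability $e^{-n\eta/3}$.

Now suppose that $P(g\ne0)>\eta$. By continuity, we can multiply $g$ by a positive constant so that $\psi=\max\{-1,\min\{g,1\}\}$ satisfies $P\psi^2=\eta$. Let $B=\{|g|>1\}$ and $\bar g=g1_{B^c}$, so that $\eta=P\bar g^2+P(B)$. Take
\[
Q'=(1-\psi)\cdot\big(1_{B^c}\cdot\hP+1_B\cdot P\big).
\]
Since $P(g1_B)=-P\bar g$,
\[
Q'g=\hP(\bar g-\bar g^2)-P\bar g-P(|g|1_B)\le(\hP-P)(\bar g-\bar g^2)-\eta .
\]
The function $\bar g-\bar g^2$ has span at most $3$ and second moment at most $4\eta$. By Bernstein's inequality, $Q'g\le0$ except with probability $e^{-n\eta/10}$. Next, $|\sqrt{1-\psi}-1|\le|\psi|$ and $Q'(B)\le2\eta$, so
\[
\|\sqrt{Q'}-\sqrt{\hP}\|^2\le\hP(\psi^21_{B^c})+\hP(B)+Q'(B)\le\hP\psi^2+2\eta .
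\]
By the Chernoff bound, this is at most $4\eta$ except with probability $e^{-n\eta/3}$.
\end{proof}

Let $\cF=\{h,-h\}\cup\{-\tau_y:y\in\cS\}$. This family is deterministic, and the algorithm does not need to know it.

\begin{lemma}\label{lem:good}
There is an event $\cE$ of probability at least $1-\delta/4$ on which, for all $t$:
\begin{enumerate}
\item[(E1)] $|\widehat\mu_{j,t}-\mu_j|\le\sqrt{\iota_t/\bar n_{j,t}}$ for all $j\in\cJ^r$;
\item[(E2)] $d(\hP_{j,t},P_j)\le2\widehat K_{j,t}\,\iota_t/\bar n_{j,t}$ for all $j\in\cJ$;
\item[(E3)] $U_t(x;f)\ge P_xf$ for all $x\in\cX$ and $f\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw in advance an infinite i.i.d.\ sequence for each row, independently across rows, and use its $l$-th entry when the row is active for the $l$-th time. This does not change the law of the interaction. Fix $b\ge0$ and consider the times with $\lfloor\log_2t\rfloor=b$. They share one value $\iota$ of $\iota_t$, and every $n_{j,t}$ lies in $\{0,1,2,4,\dots,2^b\}$, a set of size $b+2$. As in \citet{settle}, we take a union bound over these dyadic sample sizes.

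\emph{(E1) and (E2).} Both are trivial for sample size $0$, so fix a row $j$ and a size $n\ge1$. By Hoeffding's inequality, (E1) fails with probability at most $2e^{-\iota}$.

Let $j\in\cJ_i$, and let $\hP$ be its empirical distribution. The binary relative entropy satisfies $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. By the Chernoff bound, $(\sqrt{\hP(y)}-\sqrt{P_j(y)})^2\le\iota/n$ for all $y\in\cS_i$, except with probability $2S_ie^{-\iota}$. Next, a nonempty set $B$ with $P_j(B^c)>|B|\iota/n$ contains all $n$ samples with probability at most $e^{-|B|\iota}$. The sum of these probabilities over $B$ is at most $\sum_{l\ge1}(S_ie^{-\iota})^l\le2S_ie^{-\iota}$. Outside these events, the observed values and the unobserved values each contribute at most $|\supp(\hP)|\,\iota/n$ to $\|\sqrt{\hP}-\sqrt{P_j}\|^2$. By (\ref{eq:line}), this gives (E2).

Summed over rows and sizes, the failure probability is at most $4\Sigma(b+1)e^{-\iota}$.

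\emph{(E3).} Fix $f\in\cF$, rows $j_i\in\cJ_i$ and sizes $n_i$, for $i\in[m]$. Let $\hP_i$, $\widehat K_i$ and $\rho_i$ be the empirical distribution, support size and radius computed from the first $n_i$ entries of row $j_i$. For $i=1,\dots,m$ in turn, define a function $f_i$ and a distribution $Q_i$ on $\cS_i$ as follows. The function $f_i$ is obtained from $f$ by integrating each coordinate $l<i$ against $Q_l$, and each coordinate $l>i$ against $P_{j_l}$. The distribution $Q_i$ maximizes $Qf_i$ over the ball $\{Q:d(\hP_i,Q)\le\rho_i\}$, with a fixed rule for ties.

Say that step $i$ \emph{fails} if $n_i\ge1$ and no $Q$ with $d(\hP_i,Q)\le80m\iota/n_i$ has $Qf_i\ge P_{j_i}f_i$. The function $f_i$ depends only on the sequences of rows $j_1,\dots,j_{i-1}$, so it is independent of $\hP_i$. By Lemma~\ref{lem:cover}, step $i$ fails with probability at most $2e^{-2m\iota}$. The number of choices of $f$, the rows, the sizes and $i$ is at most
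\[
m(|\cS|+2)\prod\nolimits_i\big(|\cJ_i|(b+2)\big)\le2m\prod\nolimits_i\big(S_i|\cJ_i|(b+2)\big)\le2me^{m\iota}.
\]
So the probability that any step fails is at most $4me^{-m\iota}\le4\Sigma e^{-\iota}$.

Suppose that no step fails and that the inequality in (E2) holds for all rows and sizes. We claim that $Q_if_i\ge P_{j_i}f_i$ for all $i$. If $\widehat K_i\le m$, then $P_{j_i}$ itself lies in the ball. Otherwise $n_i\ge1$ and $\rho_i=80m\iota/n_i$, and the claim holds because step $i$ does not fail. Since $Q_if_i=P_{j_{i+1}}f_{i+1}$ for $i<m$, these inequalities chain to $(\otimes_iQ_i)f\ge(\otimes_iP_{j_i})f$. Now take $j_i=j_i(x)$ and $n_i=n_{j_i,t}$. By Lemma~\ref{lem:fact}(i), $\otimes_iQ_i\in\cC_t(x)$, which gives (E3).

The total failure probability for a given $b$ is at most $4\Sigma(b+2)e^{-\iota}=\delta/(8(b+2)^2)$. The sum over $b\ge0$ is less than $\delta/4$.
\end{proof}

We also need a standard time-uniform form of Freedman's inequality.

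\begin{lemma}\label{lem:freedman}
Let $(\xi_t)$ be martingale differences with $|\xi_t|\le c$, and let $v_T$ be the sum of their conditional variances up to time $T$.
\begin{enumerate}
\item[(i)] Fix $\lambda\in(0,1/c]$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, $\sum_{t\le T}\xi_t\le\lambda v_T+\lambda^{-1}\log(1/\delta')$ for all $T$.
\item[(ii)] With probability at least $1-\delta/8$, $\sum_{t\le T}\xi_t\le3\sqrt{v_T\iota_T}+2c\,\iota_T$ for all $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp(\lambda\sum_{t\le T}\xi_t-\lambda^2v_T)$ is a supermartingale. Ville's inequality gives (i).

For (ii), apply (i) with $\lambda_l=2^{-l}/c$ and $\delta_l=\delta/(8(l+2)^2)$ for all $l\ge0$. If $v_T\le c^2\iota_T$, use $l=0$. Otherwise use the $l$ for which $\lambda_l\le\sqrt{\iota_T/v_T}<2\lambda_l$. As $v_T\le c^2T$, this $l$ satisfies $2^l\le2\sqrt T$, and so $\log(1/\delta_l)\le\iota_T$.
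\end{proof}

The last lemma is a version of the total-variance argument in \citet{mvp} and \citet{zamir}.

\begin{lemma}\label{lem:totvar}
Let $f_t:\cS\to[0,c]$ be determined before $s_{t+1}$ is drawn, and let $E_T=1+|\{t<T:f_{t+1}\ne f_t\}|$. With probability at least $1-\delta/8$, for all $T$,
\[
\sum_{t\le T}\sigma(P_{x_t},f_t)^2\le4c\sum_{t\le T}\big(f_t(s_t)-P_{x_t}f_t\big)_++2c^2E_T+16c^2\iota_T .
\]
\end{lemma}

\begin{proof}
We may assume $c>0$. Write
\[
\sigma(P_{x_t},f_t)^2=\big[P_{x_t}f_t^2-f_t(s_{t+1})^2\big]+\big[f_t(s_{t+1})^2-f_t(s_t)^2\big]+\big[f_t(s_t)^2-(P_{x_t}f_t)^2\big].
\]
The third bracket is at most $2c(f_t(s_t)-P_{x_t}f_t)_+$. The second brackets telescope to at most $c^2E_T$. The first brackets are martingale differences bounded by $c^2$. Their conditional variances are at most $4c^2\sigma(P_{x_t},f_t)^2$, because squaring is $2c$-Lipschitz on $[0,c]$. By Lemma~\ref{lem:freedman}(i) with $\lambda=1/(8c^2)$ and $\delta'=\delta/8$, their sum is at most $\frac12\sum_t\sigma(P_{x_t},f_t)^2+8c^2\iota_T$. Rearranging gives the claim.
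\end{proof}

\section{REGRET ANALYSIS: GENERIC STRUCTURES (THEOREMS~\ref{thm:main} AND~\ref{thm:var})}\label{app:regret}

We use three lemmas, which are proved after the theorems.

\begin{lemma}\label{lem:opt}
On $\cE$, every episode $k$ satisfies $(1-\gamma_k)\min u_k\ge g^\star-H/t_k$ and $\spn(u_k)\le D$.
\end{lemma}

For $t$ in episode $k$, let $w_t=u_k-h-\min(u_k-h)$ if $\spn(u_k)\le D$, and let $w_t=0$ otherwise. In both cases $w_t$ takes values in $[0,2D]$. Define
\[
\epsilon_t=\sum_{i=1}^m\frac{K_{j_i(x_t)}\,\iota_t}{\bar n_{j_i(x_t),t}},\qquad
\alpha_t=\sum_{i=1}^m\sigma_i(x_t)\sqrt{\frac{\kappa_{j_i(x_t)}\,\iota_t}{\bar n_{j_i(x_t),t}}}+\frac1\ell\sum_{i=1}^\ell\sqrt{\frac{\iota_t}{\bar n_{j^r_i(x_t),t}}}.
\]

\begin{lemma}\label{lem:step}
There is an absolute constant $C$ such that on $\cE$, for every episode $k$ and every step $t$ in it,
\[
g^\star-\mu(x_t)\le P_{x_t}u_k-u_k(s_t)+\beta_t,\qquad\text{where}\quad\beta_t=C\big(\alpha_t+\sqrt{\epsilon_t}\,\sigma(P_{x_t},w_t)+D\epsilon_t\big).
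\]
\end{lemma}

\begin{lemma}\label{lem:count}
Let $\omega_j\ge0$ for $j\in\cJ$, and let $\Omega=\sum_j\omega_j$. Let $\Lambda\ge1$, and let $z_t\in[0,\Lambda]$ satisfy $\sum_{t\le T}z_t^2\le T$. Then
\[
\sum_{t\le T}z_t\sqrt{\sum\nolimits_i\omega_{j_i(x_t)}/N_{j_i(x_t),t}}\le4\sqrt{T\,\Omega\log(em\Lambda^2)}.
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:var}.}
We intersect $\cE$ with five further events. Two come from Lemma~\ref{lem:totvar}, applied to $f_t=w_t$ and to $f_t=\max h-h$. Three come from Lemma~\ref{lem:freedman}(ii), applied to the differences
\[
P_{x_t}w_t-w_t(s_{t+1}),\qquad P_{x_t}h-h(s_{t+1}),\qquad\mu(x_t)-r_t .
\]
The intersection has probability at least $1-\delta$, and we work on it. Fix $T$, and put
\[
A=\sum_{t\le T}\alpha_t,\qquad B=\sum_{t\le T}\beta_t,\qquad W=\sum_{t\le T}\sigma(P_{x_t},w_t)^2,\qquad V=\sum_{t\le T}\sigma(x_t)^2 .
\]
When row $j$ is active for the $l$-th time, $\bar n_{j,t}\ge l/2$. Hence $\sum_{t\le T}\epsilon_t\lesssim\Gamma_T$. Each $n_{j,t}$, and $\iota_t$, changes at most $1+\log_2T$ times, so the number of episodes is also $\lesssim\Gamma_T$.

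By (\ref{eq:bell}), $g^\star-\mu(x_t)\ge P_{x_t}h-h(s_t)$. Comparing with Lemma~\ref{lem:step} gives $w_t(s_t)-P_{x_t}w_t\le\beta_t$. Lemma~\ref{lem:totvar} then yields $W\lesssim DB+D^2\Gamma_T$. By Cauchy--Schwarz,
\[
B\lesssim A+\sqrt{\Gamma_TW}+D\Gamma_T\lesssim A+\sqrt{D\Gamma_TB}+D\Gamma_T .
\]
Solving for $B$, we get $B\lesssim A+D\Gamma_T$, and therefore $W\lesssim D(A+D\Gamma_T)$.

Summing the inequality of Lemma~\ref{lem:step} gives
\[
\kR(T)\le B+\sum_{t\le T}\big(P_{x_t}w_t-w_t(s_t)\big)+\sum_{t\le T}\big(P_{x_t}h-h(s_t)\big)+\sum_{t\le T}\big(\mu(x_t)-r_t\big).
\]
Replacing $s_t$ by $s_{t+1}$ costs at most $2D$ per episode in the first sum, and at most $H$ in the second. The three martingale bounds now give
\[
\kR(T)\lesssim B+\sqrt{W\iota_T}+\sqrt{V\iota_T}+\sqrt{T\iota_T}+D\Gamma_T\lesssim A+\sqrt{V\iota_T}+\sqrt{T\iota_T}+D\Gamma_T ,
\]
where we used $\sqrt{W\iota_T}\le W/D+D\iota_T$. In $A$ we use $\bar n_{j,t}\ge N_{j,t}/2$ and $\iota_t\le\iota_T$. The reward part of $A$ is $\lesssim c_r\sqrt{T\iota_T}$, because
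\[
\sum_{t\le T}N_{j_i^r(x_t),t}^{-1/2}\le2\sum_{j\in\cJ^r_i}\sqrt{N_{j,T}}\le2\sqrt{|\cJ^r_i|\,T}.
\]
Since $c_r\ge1$, the theorem follows. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
We stay on the same event. Let $A'$ be the double sum in Theorem~\ref{thm:var}. We have $V\le\bar\sigma^2T$ and
\[
A'\le\sum_i\sum_{j\in\cJ_i}2\bar\sigma_j\sqrt{\kappa_jN_{j,T}}\le2\sum_i\sqrt{T\sum\nolimits_{j\in\cJ_i}\kappa_j\bar\sigma_j^2}.
\]
This proves the bound with $c_2$.

For the bound with $c_1$, we may assume $H>0$, since otherwise $A'=V=0$. We may also assume $T\ge H\iota_T$, since otherwise $\kR(T)\le T\lesssim D\Gamma_T$. Because $P_{x_t}h-h(s_t)\le1$, Lemma~\ref{lem:totvar} for $\max h-h$ gives $V\le4HT+18H^2\iota_T\le22HT$. Put
\[
\omega_j=\kappa_j\min\{D_j^2,H\},\qquad z_t=\tfrac15\max\{1,\sigma(x_t)/\sqrt H\},\qquad\Lambda=\sqrt{1+H}.
\]
Then $z_t\le\Lambda$ and $\sum_tz_t^2\le(T+V/H)/25\le T$. By (\ref{eq:sigD}) and the definition of $z_t$,
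\begin{equation}\label{eq:omega}
\kappa_j\,\sigma(x_t)^2\le25z_t^2\,\omega_j\quad\text{for every $j\in\cJ$ active at $x_t$.}
\end{equation}
Cauchy--Schwarz, (\ref{eq:anova}), (\ref{eq:omega}) and Lemma~\ref{lem:count} give
\[
A'\le\sum_t\sigma(x_t)\sqrt{\sum_i\frac{\kappa_{j_i(x_t)}}{N_{j_i(x_t),t}}}\le5\sum_tz_t\sqrt{\sum_i\frac{\omega_{j_i(x_t)}}{N_{j_i(x_t),t}}}\le20\,c_1\sqrt T .
\]
If $\sigma(x_t)>0$, some active row has $\kappa_j\ge1$. So (\ref{eq:omega}) also gives $\sigma(x_t)^2\le25z_t^2\,\Omega$, and hence $\sqrt V\le5c_1\sqrt T$. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}
We drop the indices $k$ and $t_k$ from $u$, $\gamma$, $\cT$ and $U$. The map $f\mapsto U(x;f)$ is monotone and commutes with adding constants. By (E1), $\widetilde\mu\ge\mu$.

Let $\bar h=h-\max h\le0$ and $v=g^\star/(1-\gamma)+\bar h$. For an action $a$ attaining the maximum in (\ref{eq:bell}), property (E3) gives
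\[
(\cT v)(s)\ge\mu(s,a)+\frac{\gamma g^\star}{1-\gamma}+\gamma P_{s,a}\bar h\ge\mu(s,a)+\frac{\gamma g^\star}{1-\gamma}+P_{s,a}\bar h=v(s).
\]
Iterating $\cT$ yields $u\ge v$, which implies the first claim.

For the second claim, let $y$ maximize $u$, and let $s$ minimize $u+\tau_y$, with minimum value $c$. It is enough to show that $c\ge u(y)$, for then $u\ge u(y)-D$ everywhere. This is clear if $s=y$. Otherwise choose $a$ with $P_{s,a}\tau_y=\tau_y(s)-1$. Since $u\ge c-\tau_y$, property (E3) for $-\tau_y$ gives
\[
u(s)\ge\gamma\,U(s,a;c-\tau_y)\ge\gamma\big(c-\tau_y(s)+1\big)=\gamma\big(u(s)+1\big).
\]
Thus $u(s)\ge\gamma/(1-\gamma)$, and $c\ge u(s)+1\ge1/(1-\gamma)\ge u(y)$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Write $x=x_t$, $P=P_x$, $\hP=\hP_{x,t}$, $u=u_k$, $w=w_t$, $j_i=j_i(x)$ and $\rho_i=\rho_{j_i,t}$. By Lemma~\ref{lem:opt}, $u$ equals $h+w$ plus a constant. We have $\sum_i\rho_i\le80\epsilon_t$, and (E2) gives $\sum_id(\hP_{j_i,t},P_{j_i})\le2\epsilon_t$.

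Let $b_i=\sqrt{\rho_i}$ if $K_{j_i}\ge2$, and $b_i=0$ otherwise. In both cases $b_i^2\le160\,\kappa_{j_i}\iota_t/\bar n_{j_i,t}$. If $K_{j_i}=1$, then $\hP_{j_i,t}$ is a point mass and $\sigma_i(\hP,\cdot)=0$. So Lemma~\ref{lem:fact}(ii) and (iii) give, for every $f$ and every $Q\in\cC_t(x)$,
\begin{equation}\label{eq:width}
|Qf-\hP f|\le2\sum_ib_i\sigma_i(\hP,f)+160\,\epsilon_t\,\spn(f)\lesssim\sum_ib_i\sigma_i(P,f)+\epsilon_t\,\spn(f).
\end{equation}
We bound the three terms of the decomposition
\[
U_t(x;u)-Pu=\big(U_t(x;u)-\hP u\big)+(\hP-P)h+(\hP-P)w .
\]

For the first term, apply (\ref{eq:width}) to $u$, and use $\sigma_i(P,u)\le\sigma_i(x)+\sigma_i(P,w)$. By (\ref{eq:anova}), $\sum_ib_i\sigma_i(P,w)\le\|b\|_2\,\sigma(P,w)$. So this term is $\lesssim\alpha_t+\sqrt{\epsilon_t}\,\sigma(P,w)+D\epsilon_t$.

For the second term, (E3) applied to $-h$ provides $Q\in\cC_t(x)$ with $Qh\le Ph$. By (\ref{eq:width}), $(\hP-P)h\le(\hP-Q)h\lesssim\alpha_t+D\epsilon_t$.

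For the third term, apply Lemma~\ref{lem:fact}(i) and (ii) with center $P$ and radii $d(\hP_{j_i,t},P_{j_i})$. Together with (\ref{eq:anova}), this gives $(\hP-P)w\lesssim\sqrt{\epsilon_t}\,\sigma(P,w)+D\epsilon_t$.

Finally, $u\le\cT_ku$ and $U_t(x;u)\ge\min u$. Hence (\ref{eq:greedy}) and Lemma~\ref{lem:opt} give
\[
u(s_t)\le\widetilde\mu_t(x)+U_t(x;u)-g^\star+(H+2)/t_k .
\]
By (E1), $\widetilde\mu_t(x)\le\mu(x)+2\alpha_t$. Since $\bar n_{j,t}\le t_k$ for every row, $(H+2)/t_k\le3D\epsilon_t$. Combining these bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
We may discard rows with $\omega_j=0$ and assume $\Omega>0$. Put $\nu_j=T\omega_j/(\Omega\Lambda^2)$. Call the $l$-th activation of row $j$ \emph{early} if $l\le\nu_j$, \emph{late} if $l>m\Lambda^2\nu_j$, and \emph{middle} otherwise. The square root is subadditive, so the three kinds can be bounded separately.

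Early activations contribute at most $\Lambda\sum_j2\sqrt{\omega_j\nu_j}=2\sqrt{T\Omega}$. A late activation has $\omega_j/l\le\Omega/(mT)$, so late activations contribute at most $\sqrt{\Omega/T}\sum_tz_t\le\sqrt{T\Omega}$. The sum of $1/l$ over the middle activations of a row is at most $1+\log(m\Lambda^2)$. By Cauchy--Schwarz, middle activations contribute at most $\sqrt{T\Omega\log(em\Lambda^2)}$. \qed

\subsection{Proof of Remark~\ref{rem}}\label{app:rem}
Equation (\ref{eq:bell}) also has a solution in a weakly communicating MDP \citep{puterman}, and (\ref{eq:sigD}) remains true with $D_j$ possibly infinite. Take $\cF=\{h,-h\}$. The truncation is monotone and commutes with adding constants, so the truncated operator is again a monotone $\gamma_k$-contraction. Its fixed point $u_k$ lies in $[0,t_k]$ and satisfies $\spn(u_k)\le\bar H$, $u_k\le\cT_ku_k$ and (\ref{eq:greedy}). The function $v$ in the proof of Lemma~\ref{lem:opt} has span $H\le\bar H$, so the truncation leaves it unchanged, and $u_k\ge v$ follows as before. The rest of the analysis uses only these properties of $u_k$. It uses $D$ only as a common upper bound on $1$, $H$ and $\spn(u_k)$. \qed

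\section{PROOF OF THE LOWER BOUND (THEOREM~\ref{thm:lower})}\label{app:lower}

The argument is of Assouad type. Some factors are used as a small circuit inside the dynamics, an idea that also appears in the lower bound of \citet{rosenberg}. Symbols introduced in this appendix are local to it.

\paragraph{Parameters.}
Let $k$ be the largest power of two not exceeding $\min\{(K-1)/2,\,m-6\}$. Then $\kappa/14\le k\le\kappa$. Put
\[
L=3+\log_2k,\quad\eta=\frac\Delta{20},\quad\nu=\Big\lfloor\min\Big\{\frac{\bar D}{10\eta},\frac\eta L\Big\}\Big\rfloor,\quad p=\frac{L\nu}\eta,\quad q=\Big\lfloor\sqrt{\frac X{40L}}\Big\rfloor,\quad J=q(q+1).
\]
We have $L\le4\log_2\kappa$ and $p\le1$. If $c_0$ is large enough, then
\begin{equation}\label{eq:par}
\eta\ge2L,\qquad2\le\nu\le2\min\Big\{\Delta,\frac{\bar D}\Delta\Big\},\qquad q\ge2k+1,\qquad J\ge\frac X{160L},\qquad\nu\eta\ge\frac{\min\{\Delta^2,\bar D\}}{800L}.
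\end{equation}
Let
\[
n_0=\big\lceil\lceil T/L\rceil/J\big\rceil+1,\qquad\varepsilon=\frac1{28}\sqrt{\frac k{2n_0p}}.
\]
Then $\varepsilon^2\le kLJ\eta/T$ and $LJn_0\le T+3LJ$. So for $T$ larger than a polynomial in $X$ and $\bar D$,
\begin{equation}\label{eq:eps}
LJn_0\le2T,\qquad\varepsilon\le\min\{1/J,\,1/(8\nu)\}.
\end{equation}

\paragraph{The Instances.}
Let $\mathcal Y=\{\bot\}\cup(\{0,\dots,k-1\}\times\{\pm1\})$, and fix a surjection $\mathrm{dec}:\mathbb Z_q\to\mathcal Y$. There are $k+6\le m$ state factors:
\begin{itemize}
\item a mode $C\in\{0,\dots,L-1,\mathsf{wait},\mathsf{edit}\}$;
\item counters $I_1\in\mathbb Z_q$ and $I_2\in\mathbb Z_{q+1}$, whose pair $z=(I_1,I_2)$ we call the context;
\item a source $Y\in\mathcal Y$ and a buffer $B\in\mathcal Y$;
\item guesses $G_0,\dots,G_{k-1}\in\{\pm1\}$;
\item a level $W\in\{0,\dots,\nu\}$.
\end{itemize}
The action has one coordinate for each factor other than $Y$. For $W$ it is a direction in $\{-1,0,1\}$, and for each other factor it is a proposed value. An instance is indexed by signs $\theta_{z,i}\in\{\pm1\}$, one for each context $z$ and each $i\in\{0,\dots,k-1\}$.

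The dynamics are listed below. A factor that is not mentioned keeps its value, except for $Y$, which becomes $\bot$. Each mode $c\le L-2$ is followed by mode $c+1$.
\begin{itemize}
\item \emph{Mode $0$.} The source becomes $(i,\zeta)$ with probability $p(1+\varepsilon\zeta\theta_{z,i})/(2k)$, and $\bot$ with probability $1-p$. We call this a \emph{draw} in context $z$. In the same step, the guesses take their proposed values and both counters increase by one.
\item \emph{Mode $1$.} The buffer copies the source.
\item \emph{Mode $2+l$, for $0\le l\le L-4$.} If $B=(i,\zeta)$ and bit $l$ of $i$ is $1$, each $G_{i'}$ copies $G_{i'\oplus2^l}$, where $\oplus$ is bitwise exclusive or. After these modes, $G_0$ holds the guess that was made for index $i$.
\item \emph{Mode $L-1$.} The \emph{outcome} is $\xi=\zeta G_0$ if $B=(i,\zeta)$, and $\xi=0$ if $B=\bot$. If $0<W<\nu$, the level becomes $W+\xi$. If $W\in\{0,\nu\}$, it moves one step inward with probability $L/(2\eta)=p/(2\nu)$. The next mode is $\mathsf{wait}$ if that is proposed, and $0$ otherwise.
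\item \emph{Mode $\mathsf{wait}$.} The mode becomes $\mathsf{edit}$ with probability $1/(4\eta)$.
\item \emph{Mode $\mathsf{edit}$.} The source becomes $\mathrm{dec}(I_1)$. With probability $1/(4\eta)$, the level moves in the chosen direction, provided that it stays in range. All other factors, including the mode, take their proposed values.
\end{itemize}
We call a pass through modes $0,\dots,L-1$ a \emph{round}. There is one reward factor, and it is deterministic. The reward is $0$ in modes $\mathsf{wait}$ and $\mathsf{edit}$. In the other modes it is $0$ if $W=0$, it is $1$ if $W=\nu$, and it is $1/2$ otherwise. The initial state is any fixed state.

\paragraph{Membership in the Class.}
All supports have size at most $2k+1\le K$. The scope of $Y$ is $(C,I_1,I_2)$. The scope of each other factor consists of $C$, the factor itself and its action coordinate, with these additions: $B$ reads $Y$; $W$ reads $B$ and $G_0$; and $G_{i'}$ reads $B$ and the $\log_2k$ guesses $G_{i'\oplus2^l}$. The reward has scope $(C,W)$. The tables of $Y,I_1,I_2$ have at most $3(L+2)(q+1)^2\le20Lq^2\le X/2$ rows together. The other tables have $O(L^2+Lk^3+Lk\nu)=O(\kappa^4\nu)$ rows, which is at most $X/2$ for large $c_0$.

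Any state $y$ can be reached from any state $s$ in four stages.
\begin{enumerate}
\item Finish the current round, if there is one, and enter $\mathsf{wait}$. This takes at most $L$ steps and changes the level by at most one.
\item Reach $\mathsf{edit}$, in at most $4\eta$ steps on average.
\item Stay in $\mathsf{edit}$ and move to the level of $y$, at $4\eta$ steps per level on average.
\item Use one step to set $I_1$ to a preimage under $\mathrm{dec}$ of the source value of $y$, and one more step to propose the coordinates of $y$. Choose direction $0$ in both steps.
\end{enumerate}
Since $L+2\le4\eta$, we get $\tau_y(s)\le4\eta(|W(s)-W(y)|+3)$. The levels of two states in the same set $\cL_s$ differ by at most $2$. Hence $D_j\le20\eta=\Delta$ for all $j$, and $D\le4\eta(\nu+3)\le10\eta\nu\le\bar D$.

\paragraph{The Optimal Gain.}
Consider the policy that plays round after round and proposes the guesses $\theta_{z,\cdot}$ in context $z$. Its outcomes are independent, and equal $\pm1$ with probability $p(1\pm\varepsilon)/2$. The level at the start of a round is therefore a birth--death chain. Its stationary law $\pi$ satisfies
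\[
\pi_0=\nu(1-\varepsilon)\pi_1,\qquad\pi_{w+1}=\tfrac{1+\varepsilon}{1-\varepsilon}\,\pi_w\quad(1\le w\le\nu-2),\qquad\pi_\nu=\nu(1+\varepsilon)\pi_{\nu-1}.
\]
Let $\pi^\circ=\sum_{0<w<\nu}\pi_w\ge(\nu-1)\pi_1$. By (\ref{eq:eps}), $(\frac{1+\varepsilon}{1-\varepsilon})^\nu\le2$. So $\pi_0+\pi_\nu\le3\nu\pi_1\le6\pi^\circ$, and $\pi^\circ\ge1/7$. The mean displacement under $\pi$ is zero, that is, $(\pi_\nu-\pi_0)\,p/(2\nu)=p\varepsilon\pi^\circ$. Therefore, for every $\theta$,
\begin{equation}\label{eq:gain}
g^\star\ge\tfrac12+\tfrac12(\pi_\nu-\pi_0)\ge\tfrac12+\tfrac17\nu\varepsilon .
\end{equation}

\paragraph{A Potential Function.}
In a mode $c\in\{1,\dots,L-1\}$, the outcome of the current round is a function $\xi(s)$ of the state. Let $\Phi=\eta W+\psi$, where
\[
\psi(s)=\begin{cases}
0&\text{in modes $0$ and $\mathsf{wait}$,}\\
2\eta&\text{in mode $\mathsf{edit}$,}\\
\eta\,\xi(s)&\text{in mode $c\ge1$, if $0<W<\nu$,}\\
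c/2&\text{in mode $c\ge1$, if $W=0$,}\\
-c/2&\text{in mode $c\ge1$, if $W=\nu$.}
\end{cases}
\]
Outside $\mathsf{edit}$ we have $|\psi|\le\eta$. In particular, $\spn(\Phi)\le\eta(\nu+3)\le\bar D$. Define the drift at $x=(s,a)$ by
\[
\lambda(x)=\mu(x)-\tfrac12+P_x\Phi-\Phi(s).
\]
We compute it in each case.
\begin{itemize}
\item In mode $0$ at an interior level, with proposed guesses $a_i$, it is $\eta p\varepsilon\cdot\frac1k\sum_ia_i\theta_{z,i}$.
\item In modes $1,\dots,L-1$ at an interior level, it is $0$.
\item At level $\nu$, it is $\frac12-\frac12=0$ in modes $0,\dots,L-2$, and $\frac12-\frac L2+\frac{L-1}2=0$ in mode $L-1$. Level $0$ is symmetric.
\item In mode $\mathsf{wait}$, it is $-\frac12+\frac{2\eta}{4\eta}=0$.
\item In mode $\mathsf{edit}$, it is at most $-\frac14$ if the mode is kept, and at most $-\eta$ if the mode is left.
\end{itemize}

\paragraph{The Reward of Any Algorithm.}
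Draw $\theta$ uniformly at random. By telescoping,
\[
\EE\sum_{t\le T}r_t\le\frac T2+\bar D+\EE\sum_{t\le T}\lambda(x_t).
\]
Let $E$ be the number of steps $t\le T$ at which the mode $\mathsf{edit}$ is left. Draws are at least $L$ steps apart, so there are at most $\lceil T/L\rceil$ of them. They form at most $E+1$ runs, separated by visits to $\mathsf{edit}$. Within a run the contexts follow a cycle of length $J$, because $q$ and $q+1$ are coprime. Each context thus receives at most $n_0+E$ draws. So at most $JE$ draws are not among the first $n_0$ of their context. Each of them has drift at most $\eta p\varepsilon\le\eta/J$, and their total is cancelled by the $E$ exits.

For the remaining draws, generate in advance an i.i.d.\ sequence of source values for each context, given $\theta$. The likelihood of a history depends on $\theta$ only through the draws, and it factorizes over contexts. At the $l$-th draw in context $z$, the posterior mean of $\theta_{z,i}$ given the history and the action is therefore
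\[
\bar\theta_{z,i,l}=\EE[\theta_{z,i}\mid\text{the first $l-1$ values for context $z$}].
\]
This variable is defined whether or not that draw takes place. The conditional expectation of the drift at that draw is at most $\eta p\varepsilon\cdot\frac1k\sum_i|\bar\theta_{z,i,l}|$. Since $\eta p=L\nu$,
\[
\EE\sum_{t\le T}\lambda(x_t)\le L\nu\varepsilon\sum_z\sum_{l=1}^{n_0}\frac1k\sum_i\EE|\bar\theta_{z,i,l}| .
\]
Now $\EE|\bar\theta_{z,i,l}|$ is the total variation distance between the laws of those $l-1$ values under $\theta_{z,i}=1$ and under $\theta_{z,i}=-1$. With the other signs fixed, the relative entropy per value is $\frac pk\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4p\varepsilon^2/k$. Convexity and Pinsker's inequality give $\EE|\bar\theta_{z,i,l}|\le\varepsilon\sqrt{2n_0p/k}=1/28$. By (\ref{eq:eps}), $\EE\sum_t\lambda(x_t)\le T\nu\varepsilon/14$.

Combine this with (\ref{eq:gain}), and use $n_0\le2T/(LJ)$ and $p=L\nu/\eta$. On average over $\theta$, and hence for some $\theta$,
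\[
\EE[\kR(T)]\ge\frac{T\nu\varepsilon}{14}-\bar D\ge\frac{\sqrt{kJ\nu\eta\,T}}{784}-\bar D .
\]
By (\ref{eq:par}) and $k\ge\kappa/14$, the first term is at least an absolute constant times $L^{-1}\sqrt{\kappa X\min\{\Delta^2,\bar D\}T}$. It exceeds $2\bar D$ once $T$ is larger than a constant multiple of $\bar D^2$. Since $L\le4\log_2\kappa$, the theorem follows. \qed

\end{document}
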